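# Dueling Bandits with General Tournament Solutions: Random Panels Are Near-Optimal on Random Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Tournament solutions define winning arms in dueling bandit problems that have no Condorcet winner. We determine how long it takes to learn an arbitrary tournament solution when the underlying tournament is uniformly random and the preference gap is fixed. One algorithm is near-optimal for all solutions: draw a random panel of arms, play each panelist against every arm, and commit to the most probable winner. For every fixed $\varepsilon>0$, this algorithm matches the optimal average regret of adaptive algorithms on $K$ arms, up to a factor $K^\varepsilon$ in the horizon and an additive $o(1)$. The key result is that any label-invariant algorithm that selects an arm after $Q$ adaptive comparisons can be simulated, in total variation, by a panel of expected size at most $K^\varepsilon(1+Q/K)$. As an application, we exhibit solutions with a constant expected fraction of winners whose learning times are $K^{2-1/j+o(1)}$, for each $j\ge2$.

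## 1 Introduction

In a dueling bandit problem, a learner repeatedly compares two of $K$ arms and observes a noisy outcome [1]. When no arm beats all others, the winners can be specified by a tournament solution. Ramamohan, Rajkumar and Agarwal [2] developed an algorithmic template for general solutions and instantiated it for the top cycle, uncovered set, Banks set and Copeland set. Their regret bounds sum over as many as $\Theta(K^2)$ pairs. This leaves a basic question: given a tournament solution, how many comparisons does it require, and which should be made?

Earlier work treats particular solutions. There are regret bounds for Copeland winners [3, 4], quadratic lower bounds for listing all winners of several classical solutions [5], and a near-linear algorithm for finding one uncovered arm [6]. General results that use only symmetry are weaker. Goldreich and Trevisan [7] remove adaptivity from graph algorithms at a quadratic cost, which gives nothing once $K$ queries are allowed. For monotone graph properties, randomized lower bounds of order $K^{4/3}$ (see [8]) were recently improved to $K^{3/2}$ [9]. These bounds do not identify the complexity of a given problem.

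We answer the question for every tournament solution under the uniform distribution on tournaments, with a fixed preference gap.

- **Simulation (Theorem 4).** Every label-invariant adaptive algorithm that selects an arm using $Q\ge K$ queries can be simulated by a random panel with at most $K^\varepsilon Q$ expected queries.
- **Optimal regret (Theorem 5).** The optimal average regret of a solution equals its panel error, up to a factor $K^\varepsilon$ in the horizon and an additive $o(1)$.
- **Bounded witnesses (Theorem 6).** With polynomially fewer than $K^2$ queries, an algorithm can succeed only to the extent that the results of boundedly many panelists already indicate a winner.

These are average-case statements, and they ignore computation time. They do not concern the coefficient of $\ln T$ at fixed $K$. The top cycle, uncovered set and Banks set contain every arm of almost every tournament [10], so in this setting the substance lies in more selective solutions, including their refinements.

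The main obstacle is that an adaptive algorithm can use its answers as pointers. Benjamini, Schramm and Wilson [11] showed that independent runs can meet in this way, even when each input bit is rarely read. We rule this out for tournaments by revealing the input in a bounded number of stages. Each stage uses a higher-order variant of the revealment argument of Schramm and Steif [12], an estimate modeled on global hypercontractivity [13], and the restriction method of Göös et al. [14]. The martingale estimate combines an inequality of Bercu and Touati [15] with the classical good-$\lambda$ method [16].

**Organization.** Section 2 gives definitions. Section 3 presents the algorithm and its near-optimality, and Section 4 gives the lower bound method and examples. Section 5 concludes. The main proofs are in the appendices.

## 2 Dueling Bandits, Tournament Solutions, and Random Panels

A tournament on $[K]$ is an array $x$ with $x_{ij}=-x_{ji}\in\{\pm1\}$ for $i\ne j$. Throughout, the signs of distinct unordered pairs are independent and uniform. The *row* of an arm consists of its signs against all other arms, and $x_B$ denotes the rows of the arms in $B$.

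Fix $\Delta\in(0,\frac12]$. On trial $t$, the learner selects $(i_t,j_t)$. If these arms are distinct, $i_t$ wins with probability $\frac12+\Delta x_{i_tj_t}$, independently across trials given $x$.

**Definition 1 (Tournament solution).** A tournament solution $S$ assigns to each $x$ a nonempty set $S(x)\subseteq[K]$, and commutes with relabeling the arms.

**Definition 2 (Regret).** The regret of an algorithm is
$$\mathcal R_T^S=\mathbb E\sum_{t=1}^T\tfrac12\big(\mathbf 1(i_t\notin S(x))+\mathbf 1(j_t\notin S(x))\big),$$
where the expectation includes $x$. Its infimum over all algorithms is denoted $\mathcal R_T^{S,*}$.

**Definition 3 (Panel error).** A *panel of rate* $r$ is a set $R$ containing each arm independently with probability $\min(r,1)$, independently of $x$. The panel error of $S$ is
$$e_S(r)=1-\mathbb E\max_v\Pr[v\in S(x)\mid R,x_R].$$

This function is nonincreasing in $r$.

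A *query algorithm* reads entries of $x$ adaptively and without noise. It is *symmetric* if it begins by relabeling the arms uniformly at random. Such a relabeling does not change its probability of selecting a winner. All asymptotics are as $K\to\infty$.

## 3 PANEL-TS: A Generic Near-Optimal Algorithm

**Algorithm 1** PANEL-TS$(S,r)$

1. Draw a panel $R$ of rate $r$.
2. Compare each arm of $R$ with every other arm $\lceil2\Delta^{-2}\ln K\rceil$ times. Estimate $x_R$ by majority vote.
3. Choose $v$ maximizing $\Pr[v\in S(x)\mid x_R]$ at the estimated rows.
4. Play $(v,v)$ on all remaining trials.

The exploration uses neither feedback nor the definition of $S$. Our main theorem shows that little is lost by this.

**Theorem 4 (Simulation by a random panel).** *Fix $\varepsilon\in(0,1)$. Suppose a symmetric query algorithm makes at most $Q$ queries to a uniformly random tournament $x$ and outputs an arm $\hat v$. Let $R$ be a panel of rate*
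$$r=K^\varepsilon(Q+K)/K^2.$$
*There is a randomized rule that sees only $(R,x_R)$ and outputs an arm $v'$ with*
$$d_{\mathrm{TV}}\big((x,\hat v),(x,v')\big)=o(1).$$
*The error is uniform over $Q$ and the algorithm.*

The two joint laws include the entire tournament. Hence a single rule reproduces the algorithm's success probability for all tournament solutions at once. The proof is in Appendix B.

**Theorem 5 (Optimal regret of every tournament solution).** *Fix $\varepsilon\in(0,1)$ and $\Delta$. Under the uniform distribution on tournaments, uniformly over all solutions $S$ and horizons $T\ge K$,*
$$e_S\big(K^{\varepsilon}T/K^2\big)-o(1)\ \le\ \frac{\mathcal R_T^{S,*}}{T}\ \le\ e_S\big(K^{-\varepsilon}T/K^2\big)+o(1).$$
*PANEL-TS with rate $K^{-\varepsilon}T/K^2$ attains the upper bound.*

PROOF. At this rate, the expected length of exploration is $O(TK^{-\varepsilon}\ln K)=o(T)$. By Hoeffding's inequality, all estimated signs are correct with probability at least $1-K^{-2}$. This proves the upper bound.

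For the lower bound, symmetrize a given bandit algorithm and simulate its duels with at most $T$ queries. Output one of its $2T$ played arms uniformly at random. The output is a loser with probability $\mathcal R_T^S/T$. Now apply Theorem 4 with $\varepsilon/2$. □

## 4 Lower Bounds from Bounded Witnesses

The panel error conditions on many rows. For lower bounds, a bounded number suffices.

**Theorem 6 (Bounded witnesses).** *In the setting of Theorem 4, suppose $r<1$, and let $M=\lceil30/\varepsilon\rceil$. Uniformly over all maps $S$ from tournaments to sets of arms,*
$$\Pr[\hat v\in S(x)]\le\mathbb E\max_{\substack{v\in B\subseteq R\\|B|\le M}}\Pr[v\in S(x)\mid x_B]+o(1),$$
*where an empty maximum is zero.*

This reduces lower bounds against arbitrary adaptive algorithms to calculations about a few rows. It gives, for example, the following sharp exponents (Appendix C).

**Theorem 7 (Intermediate learning times).** *For each fixed integer $j\ge2$, there is a tournament solution $S_j$ that selects only the Condorcet winner when one exists and has $\mathbb E|S_j(x)|\ge(\frac38-o(1))K$, with the following property. For fixed $\gamma\ge1$ and $T=\lceil K^\gamma\rceil$,*
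$$\mathcal R_T^{S_j,*}\ge(\tfrac12-o(1))T\quad\text{if }\gamma<2-\tfrac1j,\qquad\mathcal R_T^{S_j,*}=o(T)\quad\text{if }\gamma>2-\tfrac1j.$$

## 5 Conclusion

On uniformly random tournaments with a fixed gap, the choice of tournament solution determines how large a panel is needed. Up to the errors in Theorem 5, it has no further effect on how one should explore. It remains open whether $K^\varepsilon$ can be replaced by a power of $\ln K$, and what happens when the gap decreases polynomially in $K$.

## References

[1] Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The K-armed dueling bandits problem. *JCSS*, 2012.

[2] S. Ramamohan, A. Rajkumar, S. Agarwal. Dueling bandits: Beyond Condorcet winners to general tournament solutions. *NIPS*, 2016.

[3] M. Zoghi, Z. Karnin, S. Whiteson, M. de Rijke. Copeland dueling bandits. *NIPS*, 2015.

[4] J. Komiyama, J. Honda, H. Nakagawa. Copeland dueling bandit problem: Regret lower bound, optimal algorithm, and computationally efficient algorithm. *ICML*, 2016.

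[5] A. Maiti, P. Dey. Query complexity of tournament solutions. arXiv:1611.06189.

[6] N. Mande, M. Paraashar, N. Saurabh. Randomized and quantum query complexities of finding a king in a tournament. *FSTTCS*, 2023.

[7] O. Goldreich, L. Trevisan. Three theorems regarding testing graph properties. *Random Structures & Algorithms*, 2003.

[8] R. O'Donnell, M. Saks, O. Schramm, R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

[9] X. Sun. An $\Omega(n^{3/2})$ randomized query lower bound for monotone graph properties. arXiv:2612.06110.

[10] M. Fey. Choosing from a large tournament. *Social Choice and Welfare*, 2008.

[11] I. Benjamini, O. Schramm, D. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.

[12] O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 2010.

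[13] P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. *JAMS*, 2024.

[14] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Computing*, 2016.

[15] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

[16] D. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A From a Few Rows to the Whole Tournament

Theorem 4 is immediate if $r\ge1$, so assume $Q+K<K^{2-\varepsilon}$. Set
$$\delta=K^{-\varepsilon/10},\qquad\rho=\frac{3(Q+K)}{\delta^2K^2}.$$
For large $K$, we have $1/K\le\rho\le\delta^2$ and $\rho/r\le K^{-\varepsilon/2}$.

**Conventions.** A quantity is *negligible* if it is $O(K^{-C})$ for every $C$. An event holds *overwhelmingly* if its complement has negligible probability. Write $X\prec Y$ if, for all fixed $\gamma,C>0$, overwhelmingly $X\le K^\gamma Y+K^{-C}$. "Bounded" means bounded independently of $K$, and estimates are uniform once these bounds are fixed. The relation $\prec$ is transitive and survives polynomial union bounds. For polynomially bounded nonnegative variables, it also survives conditional expectation, by Markov's inequality.

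Identify a pair $e=\{i<j\}$ with the variable $x_e=x_{ij}$. Write $\chi_F=\prod_{e\in F}x_e$ and $f=\sum_F\hat f(F)\chi_F$. Let $N(B)$ be the set of pairs meeting $B$.

**Normal form.** Modify the algorithm to query an arm's entire row as soon as that arm has appeared in $\lfloor\delta^2K\rfloor$ pair queries. It also queries the row of its output. It never repeats a row query or makes a pair query whose answer is known. Thus it queries at most $\rho K$ rows, and each arm appears in at most $\delta^2K$ pair queries. Let $H$ be the set of arms whose rows are queried.

An *atom* $a$ is a row or a pair. Its one or two defining arms form $V(a)$, and its pairs form $N(a)$. The *transcript* lists the queried atoms, the answers on newly read pairs, and the output, all in the true labels. A *weight* is a $[0,1]$-valued function of the transcript.

We will repeatedly use the following consequence of symmetry. Suppose a weight $\psi$ and a conditional law of the transcript are invariant under permutations that fix a set $X$ pointwise and preserve a partition of the other arms. Suppose $V(a)\not\subseteq X$, and each arm of $V(a)\setminus X$ lies in a class of size $\Omega(K)$. Averaging over the orbit of $a$ gives, under that law,
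$$\mathbb E[\psi\mathbf 1(a\text{ queried})]\le\begin{cases}O(\rho)\,\mathbb E\psi&\text{if $a$ is a row},\\O(\delta^2)\,\mathbb E\psi&\text{if $a$ is a pair}.\end{cases}\tag{1}$$

The goal of this appendix is the following theorem.

**Theorem 8 (Transfer).** *Let $\psi$ be a weight and let $\mu>0$ be deterministic. If $\mathbb E[\psi\mid x_B]\prec\mu$ for all bounded $B$, then $\mathbb E[\psi\mid x]\prec\mu$.*

### A.1 Two Analytic Lemmas

Let $h^{[d]}$ be the part of the Fourier expansion of $h$ on sets that do not contain $d$ disjoint pairs. The first lemma controls this part. The second will be used to control the remainder.

**Lemma 9.** *Fix $d$, $C\ge0$ and an even $m\ge2$. If $0\le h\le K^C$, then*
$$\|h^{[d]}\|_2=O\big(K^{(C+4d^2)/m}\big)\Big(1+\max_{|B|\le2d}\|\mathbb E[h\mid x_B]\|_m\Big).$$

PROOF. For $A\subseteq[K]$, let $X(F)$ be the set of arms in $A$ that $F$ joins to $A^c$. Define
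$$w_j(h)^2=\sum_{F:\ F\subseteq N(X(F)),\ |X(F)|=j}\hat h(F)^2.$$
A set $F$ occurring in $h^{[d]}$ has a minimal vertex cover $X$ of size at most $2d$. By minimality, each arm of $X$ has an $F$-neighbor outside $X$. With probability at least $2^{-4d}$, a uniformly random $A$ contains $X$ and omits one chosen neighbor of each of its arms. Then $X(F)=X$. It therefore suffices to bound $w_j(h)$ for fixed $A$ and $j\le2d$. Note that $w_0(h)=\mathbb Eh$.

Let $P$ be the projection of $h$ onto the sets counted by $w_j$, and write $P=\sum_XP_X$ according to $X(F)$. If an arm $u$ belongs to exactly one of $X_1,\dots,X_m$, then $\mathbb E\prod_lP_{X_l}=0$, because only one factor involves pairs from $u$ to $A^c$. The remaining terms have boundedly many patterns of coinciding arms, and each arm occurs in at least two factors. Summing out one arm at a time by Cauchy–Schwarz gives
$$\mathbb EP^m=O(\mathbb E\Sigma^{m/2}),\qquad\Sigma=\sum_XP_X^2.$$

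Put $n_B^2=\sum_{X\supseteq B}\mathbb E[P_X^2\mid x_B]$. For bounded $B^*$, we have $\mathbb E[\Sigma\mid x_{B^*}]=O(\max_Bn_B^2)$. Indeed, beyond the rows of $X\cap B^*$, this conditioning fixes only boundedly many variables of the nonnegative function $P_X^2$. Expanding all but one factor of $\Sigma^{m/2}$ now gives
$$\mathbb E\Sigma^{m/2}=O\big(\mathbb E[\Sigma^{m/2-1}\max_Bn_B^2]\big).$$
By Hölder's inequality,
$$\|P\|_m=O\big(\|\max_Bn_B\|_m\big)=O\big(w_j(h)+K^{j/m}\max_{B\ne\emptyset}\|n_B\|_m\big).$$

Let $h^B$ be $h$ with $x_B$ fixed, and let $E_u$ average over the pairs from $u$ to $A^c$. Take the vector of coefficients defining $w_{j-|B|}(h^B)$, as a function of $x_B$, and apply $\prod_{u\in B}(I-E_u)$. The Euclidean norm of the result is $n_B$. Hence $\|n_B\|_m\le2^{|B|}\|w_{j-|B|}(h^B)\|_m$. Since $w_j(h)^2\le\|h\|_{m/(m-1)}\|P\|_m$,
$$w_j(h)=O\Big(\|h\|_{m/(m-1)}+K^{j/m}\max_{1\le|B|\le j}\|w_{j-|B|}(h^B)\|_m\Big).$$
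Finally, $\|h\|_{m/(m-1)}\le K^{C/m}(1+\mathbb Eh)$. Apply these bounds to the restrictions of $h$ and iterate at most $2d$ times. □

For the second lemma, consider a deterministic decision tree on independent uniform signs. It queries distinct atoms, which here may be arbitrary sets $N(a)$ of coordinates. Let $D_t$ be the coordinates first read at step $t$. This step *hits* $F$ if $F\cap D_t\ne\emptyset$. Let $Z_j^f(t)$ be the sum of $\hat f(F)\chi_F$ over the sets $F$ that have been fully read by time $t$ in exactly $j$ hits. This is a martingale. Write $Z_j^f$ for its final value.

For distinct atoms $\mathbf a=(a_1,\dots,a_j)$ and independent uniform inputs $z=(z^1,\dots,z^j)$, define
$$f^{\mathbf a}(z)=\sum_{U_1,\dots,U_j}\hat f(U_1\cup\dots\cup U_j)\prod_l\chi_{U_l}(z^l),$$
where the sets $U_l\subseteq N(a_l)$ are nonempty and disjoint. For $I\subseteq[j]$, the *substituted run* answers a query to $a_l$, $l\in I$, from $z^l$ on its newly read coordinates. Write $\mathbb E_{\mathbf a,I}$ for expectation over this run and $z$.

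**Lemma 10.** *Let $\lambda\ge64$ and $\eta=3e^{-\lambda/128}$. For every function $\omega$ of the transcript with $0\le\omega\le2-j\eta$,*
$$\mathbb E[\omega(Z_j^f)^2]\le\lambda^j\sum_{\mathbf a}\sum_{I\subseteq[j]}\mathbb E_{\mathbf a,I}\Big[f^{\mathbf a}(z)^2\big(\omega\mathbf 1(\text{all }a_l\text{ queried})+j\eta\big)\Big].$$
*The sum uses only atoms that the tree can query.*

PROOF. The case $j=0$ is trivial. For $j\ge1$, let $Z=Z_j^f$ have increments $d_t$, and put $G=\sum_t(d_t^2+\mathbb E[d_t^2\mid\text{past}])$. Theorem 2.1 of [15] states that every square-integrable martingale starting at zero satisfies
$$\Pr[|Z|\ge s,\ G\le y]\le2e^{-s^2/(2y)}.$$
If $2s<|Z|\le4s$ and $Z^2>\lambda G$, then $G\le16s^2/\lambda$ and every increment has magnitude at most $s/2$. So after first exceeding $s$ in absolute value, the martingale must move by at least $s/2$. Applying the inequality from that time bounds the probability of this event by $2e^{-\lambda/128}\Pr[\max_t|Z(t)|>s]$. Sum over dyadic $s$, and use Doob's inequality and $\mathbb EG=2\mathbb EZ^2$. This gives $\mathbb E[Z^2\mathbf 1(Z^2>\lambda G)]\le86e^{-\lambda/128}\mathbb EG$, and therefore
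$$\mathbb E[\omega Z^2]\le\lambda\mathbb E[(\omega+\eta)G].\tag{2}$$

For an atom $a$ and an independent input $z$, define
$$f^{a,z}=\sum_{\emptyset\ne U\subseteq N(a)}\chi_U(z)\sum_{F\cap U=\emptyset}\hat f(F\cup U)\chi_F.$$
If $a$ is queried at time $t$, put $Y=Z_{j-1}^{f^{a,z}}(t-1)$. Averaging $Y$ over the coordinates of $z$ outside $D_t$ gives $d_t$, evaluated at the answers $z_{D_t}$. By Jensen's inequality, we may therefore make two replacements on the right of (2):

- replace $\mathbb E[d_t^2\mid\text{past}]$ by $Y^2$, keeping the original run;
- replace $d_t^2$ by $Y^2$, using the run in which $a$ is answered from $z$.

For the second replacement, note that the substituted transcript has the original law, and that given this transcript, $z$ is uniform outside $D_t$.

In each resulting term, fix $a$ and $z$, and stop the tree just before it queries $a$. Apply the induction hypothesis to this tree, the function $f^{a,z}$, and
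$$\omega'=\mathbf 1(\text{the next query is }a)\,\mathbb E[\omega+\eta\mid\text{stopped transcript},z].$$
Take $a_j=a$. The two replacements correspond to $j\notin I$ and $j\in I$, and summing proves the claim. □

### A.2 Revealing the Tournament in Stages

Fix an integer $L$, and set $\beta=\delta^{1/4}$ and $D=\delta^{-1/2}$. Give each pair an independent *depth* $\ell(e)\in\{0,\dots,L\}$, with $\Pr[\ell(e)\ge i]=\beta^i$ for $i\le L$. Let $\mathcal F_i(B)$ reveal the pairs of depth less than $i$ and the pairs in $N(B)$, together with their depths and signs.

To accommodate substituted runs, we allow some answers to be altered. A *scenario* $\sigma=(B,\kappa)$ consists of a bounded set $B$ and a map $\kappa:B\to\{0,\dots,L,\infty\}$. In a $\sigma$-run, a newly read pair $e$ receives a fresh uniform answer in two cases:

- $e\subseteq B$;
- $e=\{u,w\}$ with $u\in B$, $w\notin B$ and $\ell(e)\ge\kappa(u)$, and the atom reading $e$ is not the row of $u$.

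All other answers are true. The empty scenario is the real run.

We will use the following *comparison*. Replacing fresh answers on pairs inside a bounded set by any other answers increases the expectation of a weight by at most a constant factor, even given all signs and depths. This holds because each possible vector of fresh answers has probability bounded below.

A run *covers* $A$ if $A$ is a union of sets $V(a)$ of queried atoms. We will prove the following by induction on $i$:

$(\mathrm H_i)$ For every scenario $\sigma=(B,\kappa)$ and every $A\subseteq B$, $\ \Pr_\sigma[\text{the run covers }A\mid\mathcal F_i(B)]\prec\delta^{|A|}$.

By the comparison, $(\mathrm H_i)$ implies the same bound given $\mathcal F_i(B')$ for any bounded $B'\supseteq B$: extend $\kappa$ by $\infty$.

For such a $B'$, call a pair *free* if it has depth at least $i$ and lies outside $N(B')$. For a weight $\psi$, let $g_{B'}$ be its expectation in the $\sigma$-run, given $\mathcal F_i(B')$ and the free signs. We regard $g_{B'}$ as an $\mathcal F_i(B')$-measurable function of the free signs.

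**Lemma 11.** *Assume $(\mathrm H_i)$. For every $C$ there is a $d$, depending only on $C$ and $\varepsilon$, such that overwhelmingly*
$$\sum_{\substack{|F|\le D\\F\text{ contains }d\text{ disjoint pairs}}}\hat g_{B'}(F)^2\le K^{-C}.$$

PROOF. Condition on $\mathcal G=\mathcal F_i(B')$, write $g=g_{B'}$, and restrict all atoms to the free pairs.

Assign the arms independently and uniformly to $d$ parts. Let $E_l$ average over the pairs inside part $l$, and let $\mathcal M$ be the expectation of $\prod_l(I-E_l)$. Its Fourier multiplier is at least $d^{-2d}$ on sets containing $d$ disjoint pairs, and zero on all other sets. Obtain $P$ from $\mathcal Mg$ by applying the noise operator, with multiplier $(1-1/D)^{|F|}$. Then
$$\|P\|_\infty\le2^d,\qquad\sum_F\hat P(F)^2|F|^s=O(D^s)\quad\text{for fixed }s.\tag{3}$$
The sum in the lemma is $O(\langle g,P\rangle)$. Also, $\langle g,P\rangle^2\le\mathbb E[\mathbb E(P\mid\text{transcript})^2]$.

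*Reduction to $d$ atoms.* Fix the internal randomness and the fresh answers for the moment. An atom meets at most one of any family of disjoint pairs. Hence every fully read set in the spectrum of $P$ has at least $d$ hits. Let $Y_t$ be the sum of the terms of $P$ whose $d$-th hit occurs at time $t$. There are at most $K^2$ steps, so
$$\mathbb E[\mathbb E(P\mid\text{transcript})^2]\le K^2\sum_t\mathbb EY_t^2.$$
With $P_W=\sum_{U\cap W=\emptyset}\hat P(U\cup W)\chi_U$, we have
$$Y_t=\sum_{W\text{ entirely unread after }t}\chi_W\big(Z_d^{P_W}(t)-Z_d^{P_W}(t-1)\big).$$
Orthogonality of the unread characters, and then of martingale increments, gives
$$\sum_t\mathbb EY_t^2=\sum_W\mathbb E(Z_d^{P_W})^2,$$
where the tree in the $W$-th term stops just before querying an atom that meets $W$.

Apply Lemma 10 with $\omega=1$ and $\lambda=\ln^2K$, so that $\eta$ is negligible. Averaging over the randomness we fixed yields
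$$\langle g,P\rangle^2\le K^2\lambda^d\sum_{\mathbf a,I}\mathbb E_z\big[\Phi_{\mathbf a}(z)\,(p_{\mathbf a,I}(z)+d\eta)\big].\tag{4}$$
Here $p_{\mathbf a,I}(z)$ is the probability that the substituted run queries all of $\mathbf a$, and
$$\Phi_{\mathbf a}(z)=\sum_{W\cap N(\mathbf a)=\emptyset}P_W^{\mathbf a}(z)^2.$$
The symbols $N(\mathbf a)$ and $V(\mathbf a)$ denote unions over the tuple. Only tuples with $V(\mathbf a)\cap B'=\emptyset$ contribute.

*Bounds on $\Phi$.* The function $\sum_{W\cap N(\mathbf a)=\emptyset}\chi_WP_W^{\mathbf a}(z)$ is an alternating sum of $2^d$ values of the multilinear extension of $P$. In each value, a coordinate $e\in N(\mathbf a)$ is a sum of some of the $z_e^l$ with $e\in N(a_l)$. Two atoms share at most one pair. Thus all but $d^2$ coordinates lie in $[-1,1]$, and the rest lie in $[-3,3]$. By (3) and Parseval's identity, $\Phi_{\mathbf a}=O(1)$.

Likewise, a set $F\cap N(\mathbf a)$ can be split among the atoms in only boundedly many ways. Therefore
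$$\mathbb E_z\Phi_{\mathbf a}=O(1)\sum_{F\text{ meeting every }N(a_l)}\hat P(F)^2.\tag{5}$$

*Bound on $p$.* Put $B''=B'\cup V(\mathbf a)$. Extend $\kappa$ by $i$ on the arms whose rows are substituted, and by $\infty$ on the other new arms. For each substituted row, regard its free $z$-entries toward $[K]\setminus B''$ as the true signs, and the corresponding $x$-entries as fresh answers. The new true signs are still uniform. The substituted run is now the run of the extended scenario, except on pairs inside $B''$. The comparison, $(\mathrm H_i)$ and conditional expectation give, jointly over $\mathcal G$ and $z$,
$$p_{\mathbf a,I}(z)\prec\delta^{|V(\mathbf a)|}.$$
Since $\Phi_{\mathbf a}=O(1)$, the exceptional $z$ overwhelmingly make a negligible contribution to (4). So does the term $d\eta$.

*Summation.* A tuple of $d$ distinct atoms has $\sqrt d\le|V(\mathbf a)|\le2d$. For a given $F$, only $O(|F|^s)$ tuples with $|V(\mathbf a)|=s$ occur in (5), since all their defining arms are endpoints of pairs in $F$. By (3)–(5),
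$$\langle g,P\rangle^2\prec K^2(D\delta)^{\sqrt d}=K^2\delta^{\sqrt d/2}.$$
Take $d$ sufficiently large. □

**Lemma 12.** *Assume $(\mathrm H_i)$ with $i<L$. Fix a scenario $\sigma=(B,\kappa)$, a weight $\psi$, and a deterministic $\mu>0$. If $\mathbb E_\sigma[\psi\mid\mathcal F_i(B')]\prec\mu$ for all bounded $B'\supseteq B$, then the same holds with $i+1$ in place of $i$.*

PROOF. Put $Y=\mathbb E_\sigma[\psi\mid\mathcal F_{i+1}(B')]$ and suppose the conclusion fails. After increasing $\mu$ and adjusting constants, there are $\gamma,C>0$ such that, for infinitely many $K$,
$$\mu\ge K^{-C},\qquad\Pr[Y>K^\gamma\mu]\ge2K^{-C}.$$

Take $d$ from Lemma 11 with exponent $4C$. For bounded $X$, split the part of $g_{B'\cup X}$ of degree at most $D$ into two pieces. Let $\Gamma_0(X)$ be the $L^2$ norm of the piece on sets without $d$ disjoint pairs, and let $\Gamma_1(X)$ be the norm of the other piece. Lemma 9, applied to $g_{B'\cup X}/\mu$ with arbitrarily large $m$, gives $\Gamma_0(X)\prec\mu$. Lemma 11 gives $\Gamma_1(X)\le K^{-2C}$ overwhelmingly.

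Let $\mathcal G=\mathcal F_i(B')$. For a free pair $e$, put $\xi_e=x_e$ if $\ell(e)=i$, and $\xi_e=*$ otherwise. Then $(\mathcal G,\xi)$ generates $\mathcal F_{i+1}(B')$. Write $\xi_X$ for the restriction of $\xi$ to $N(X)$, and set $\theta=\gamma/(8d)$. Overwhelmingly, for all $|X|\le C/\theta$,
$$\mathbb E[\Gamma_0(X)\mid\mathcal G,\xi_X]\le K^{\gamma/4}\mu,\qquad\mathbb E[\Gamma_1(X)\mid\mathcal G,\xi_X]\le2K^{-2C}.\tag{6}$$

Let $\mathcal A$ be the event that $Y>K^\gamma\mu$ and all inequalities (6) hold. Fix a value of $\mathcal G$ with $\Pr[\mathcal A\mid\mathcal G]\ge K^{-C}$. Among all sets $X$ and values of $\xi_X$, choose one maximizing
$$K^{-\theta|X|}\Pr[\mathcal A\mid\mathcal G,\xi_X].$$
Condition on this choice, and let $\alpha$ be the resulting probability of $\mathcal A$. Then $|X|\le C/\theta$ and $\alpha\ge K^{-C}$. Since $\alpha>0$, (6) holds for this $X$.

Let $h$ be the density, given $\mathcal A$, of the free signs outside $N(X)$. Then $\mathbb Eh=1$ and $h\le K^C$. Maximality gives $\mathbb E[h\mid x_U]\le K^{\theta|U|}$ for every set of arms $U$. By Lemma 9 with large $m$,
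$$\|h^{[d]}\|_2\le K^{\gamma/2}.$$
Let $h'$ be the part of $h$ of degree greater than $D$. Since $\xi$ reveals each free sign with probability $1-\beta$,
$$\|h'\|_2^2=\alpha^{-1}\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathbb E(h'\mid\xi)\big]\le\alpha^{-1/2}(1-\beta)^{D/2}\|h'\|_2.$$
As $\beta D=\delta^{-1/4}$, the norm $\|h'\|_2$ is negligible.

The $\sigma$-run does not use the depths of free pairs. Moreover, the data on $N(X)$ that remain unrevealed are independent of $\mathcal A$ and of the signs outside $N(X)$. Averaging over those data, we obtain
$$K^\gamma\mu<\mathbb E[Y\mid\mathcal A]=\mathbb E\langle g_{B'\cup X},h\rangle\le K^{3\gamma/4}\mu+2K^{-2C}K^{C/2}+\|h'\|_2.$$
This is impossible for large $K$. □

### A.3 The First Stage

We first show that a row which is never queried as a row can be averaged out.

**Lemma 13.** *Let $X\subseteq B$ be bounded. Suppose a weight $\psi$ is determined by the transcript up to the moment the run first names a row of $B\setminus X$, before receiving its answer, or by the whole transcript if it names none.*

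*(a) Let $\sigma=(B,\kappa)$, let $f=\mathbb E_\sigma[\psi\mid\mathcal F_0(B)]$, and let $y$ be the signs between $B\setminus X$ and $[K]\setminus B$. Then $f\prec\mathbb E_yf$.*

*(b) For the real run and deterministic $\mu$, if $\mathbb E[\psi\mid x_X]\prec\mu$, then $\mathbb E[\psi\mid x_B]\prec\mu$.*

PROOF. (a) Fix the data in $\mathcal F_0(B)$ other than $y$. Classify the arms outside $B$ by their signs against $X$. Overwhelmingly, every class has size $\Omega(K)$. Call an arm outside $B$ *touched* if the run queries its row or makes a pair query between it and $B$. At most $(|B|+1)\delta^2K$ arms are touched.

Generate the random relabeling lazily. First choose the labels of $B$ and the set of labels of each class. Order each class randomly. When a label is first touched, assign it the next arm in its class. Complete the assignment at the end. Answers to rows of $X$ depend only on the classes, and signs outside $N(B)$ can be generated fresh.

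Thus $\psi$ depends on $y$ only through pairs meeting the set $\Omega$ formed by the first $\lceil(|B|+1)\delta^2K\rceil$ arms of each class. This set is independent of $y$, and it contains any $s$ specified arms with probability at most $(O(\delta^2))^s$. A set of more than $d$ coordinates of $y$ involves more than $d/|B|$ arms outside $B$. So the part $f^{>d}$ of degree greater than $d$ satisfies
$$\|f^{>d}\|_2^2=\mathbb E\big[\psi\,\mathbb E(f^{>d}\mid\Omega,y_\Omega)\big]\le O(\delta^{d/|B|})\|f^{>d}\|_2.$$

Bonami's inequality [17] states that $\|P\|_m\le(m-1)^{d/2}\|P\|_2$ for $m\ge2$ and $\deg P\le d$. Using it twice, together with Hölder's inequality,
$$\|f^{\le d}\|_m\le(m-1)^d\|f\|_{m/(m-1)}\le(m-1)^d(\mathbb E_yf)^{1-1/m}.$$
Markov's inequality, with $d$ and $m$ arbitrarily large, proves (a).

(b) Compare the real run with the scenario $(B,\infty)$ and apply (a). In that scenario, $\mathbb E_yf$ is a conditional expectation of $\mathbb E[\psi\mid x_X]$. □

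**Lemma 14.** *$(\mathrm H_0)$ holds.*

PROOF. We induct on $|A|$, over all scenarios. The empty set is trivial. Call $u\in B$ *discovered* once an atom $a$ with $u\in V(a)\subseteq B$ has been queried. If the run covers $A$, consider the query $a$ that first brings the number of discovered arms to at least $|A|$. The set $X$ discovered before it satisfies $|A|-2\le|X|<|A|$.

There are boundedly many choices of $(X,a)$. Fix one, and let $\psi$ indicate that at some time the discovered set is $X$ and the next query is $a$. By Lemma 13(a), it suffices to bound $\mathbb E_yf$.

After averaging over $y$, all answers except those between $X$ and $[K]\setminus B$ are independent and uniform. The same transcript law arises in the scenario $\sigma'=(X,\kappa|_X)$ if we condition on the data between $X$ and $[K]\setminus B$, and on all pairs between $X$ and $B\setminus X$ having depth zero. The latter event has probability $1-o(1)$.

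Now condition further on $\mathcal F_0(X)$, and classify the other arms by their signs and depths against $X$. Overwhelmingly, each class with all depths zero has size $\Omega(K)$. By (1) and the induction hypothesis,
$$\Pr\nolimits_{\sigma'}[\text{the run covers $X$ and queries }a\mid\mathcal F_0(X)]\prec\delta^{|X|+2}\le\delta^{|A|}.$$
Taking conditional expectations gives $\mathbb E_yf\prec\delta^{|A|}$. □

PROOF OF THEOREM 8. Lemma 14 starts the induction. Lemma 12, applied to indicators of covering, then gives $(\mathrm H_i)$ for every $i\le L$. Next apply Lemma 12 repeatedly to $\psi$ and the empty scenario. This gives $\mathbb E[\psi\mid\mathcal F_L(\emptyset)]\prec\mu$. With probability at least $1-K^2\beta^L$, no pair has depth $L$, and this expectation equals $\mathbb E[\psi\mid x]$. Since $L$ is arbitrary, the theorem follows. □

## B Proofs of Theorems 4 and 6

The argument uses three lemmas. The first shows that a panel is at least as likely as the algorithm to contain a specified bounded set of rows. The second assigns each run a witness set of rows. The third will show that, given the witness, the output carries almost no information about the rest of the tournament.

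**Lemma 15.** *For bounded $A$, $\Pr[A\subseteq H\mid x]\prec\rho^{|A|}$.*

PROOF. Induct on $|A|$. By Theorem 8, it suffices to condition on $x_B$ for bounded $B\supseteq A$. If $A\subseteq H$, then at some time the queried rows in $B$ form a set $X$ of size $|A|-1$, and the next query is a row $u\in B\setminus X$. Given $x_X$, this event has probability at most $\Pr[X\cup\{u\}\subseteq H\mid x_X]$. By (1) and induction, this is $\prec\rho^{|A|}$. Apply Lemma 13(b) and sum over $(X,u)$. □

**Lemma 16.** *There are weights $\varphi_{v,B}$, indexed by $v\in B\subseteq[K]$, that sum to one and commute with relabeling. Each vanishes unless $\hat v=v$ and $B\subseteq H$. With $w_{v,B}=\mathbb E[\varphi_{v,B}\mid x_B]$, they satisfy*
$$\sum_{v,\ |B|>M}\mathbb E\varphi_{v,B}=o(1),\tag{7}$$
*and, for bounded $B'\supsetneq B$ and large $K$,*
$$\mathbb E[\varphi_{v,B}\mathbf 1(B'\subseteq H)\mid x_{B'}]\le\delta\,w_{v,B}.\tag{8}$$

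PROOF. By Lemma 15, we can choose $M_K\to\infty$ so slowly that, with probability $1-o(1)$,
$$\Pr[B\subseteq H\mid x_B]\le K\delta^{2|B|}\quad\text{for all }|B|\le M_K.\tag{9}$$
Assign transcripts greedily. Choose $(v,B,y)$ with $v\in B$ and $|B|\le M_K$ maximizing
$$\delta^{-|B|}\Pr[\text{the transcript is unassigned},\ \hat v=v,\ B\subseteq H\mid x_B=y].$$
Assign to $(v,B)$ all transcripts counted by this probability, and repeat until none remain. Let $\varphi_{v,B}$ indicate assignment to $(v,B)$. By maximality, each assigned batch satisfies (8), and hence so does the sum of the batches.

While the unassigned mass is at least $1/K$, singleton sets show that the maximum is at least $K^{-2}$. A choice with $|B|>M$ has $\delta^{|B|}<K^{-3}$, so it then satisfies
$$\Pr[B\subseteq H\mid x_B=y]\ge K^{-2}\delta^{|B|}>K\delta^{2|B|}.$$
Such batches lie in the event that (9) fails. This proves (7).

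Finally, average the weights over all relabelings. All the required conditions are linear in the weights, so they are preserved. □

**Lemma 17.** *Let a randomized algorithm read some of $n\ge2$ independent uniform signs $x$. Let $\varphi$ be a weight with mean $w>0$. If*
$$\mathbb E\max_e\mathbb E[\varphi\mathbf 1(e\text{ read})\mid x]\le\zeta w,$$
*then*
$$\mathbb E\big|\mathbb E[\varphi\mid x]-w\big|\le w\cdot O\Big(\zeta^{1/4}\sqrt{\ln n\,\ln(e/w)}\Big).$$

PROOF. Let $\nu$ be the law obtained by weighting with $\varphi/w$. For a set $U$ of coordinates, write $x|_U$ for their signs and define
$$b_e=\mathbb E_\nu[x_e\mid x|_U],\qquad s_U=\sum_{e\notin U}b_e^2,$$
$$\zeta_U=\max_e\nu(e\text{ read}\mid x|_U),\qquad k_U=-\ln\mathbb E[\varphi\mid x|_U].$$
An unread sign outside $U$ remains uniform given the transcript. Hence $b_e=\mathbb E_\nu[x_e\mathbf 1(e\text{ read})\mid x|_U]$ for $e\notin U$.

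Under the original law given $x|_U$, the exponential of
$$\sum_{e\notin U\text{ read}}(tb_ex_e-t^2b_e^2/2)$$
has mean at most one, since it is the final value of a supermartingale. The conditional density of $\nu$ is at most $e^{k_U}$. Jensen's inequality gives $ts_U-t^2\zeta_Us_U/2\le k_U$ for every $t$. Thus $s_U\le2\zeta_Uk_U$.

The hypothesis gives $\mathbb E_\nu\zeta_U^2\le\zeta$. Also, $\nu(k_U>\ln(1/w)+t)\le e^{-t}$. By Cauchy–Schwarz, $\mathbb E_\nu s_U=O(\sqrt\zeta\ln(e/w))$.

A sign of mean $b$ has relative entropy at most $b^2$ from a uniform sign. Reveal the coordinates in uniformly random order, and let $U_j$ be the first $j$. By the chain rule, the relative entropy of $x$ under $\nu$ is at most
$$\sum_{j<n}\frac{\mathbb E_\nu s_{U_j}}{n-j}=O\big(\sqrt\zeta\,\ln n\,\ln(e/w)\big).$$
Pinsker's inequality completes the proof. □

PROOF OF THEOREMS 4 AND 6. Take the weights of Lemma 16, and put $g_{v,B}=\mathbb E[\varphi_{v,B}\mid x]$. All sums over $(v,B)$ below are restricted to $|B|\le M$. We first prove
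$$\sum_{v,B}\mathbb E|g_{v,B}-w_{v,B}|=o(1).\tag{10}$$

Fix $(v,B)$ and a pair $e\notin N(B)$. With $\tau=K^{-M-1}$, define
$$\psi_e=\varphi_{v,B}\,\mathbf 1(e\text{ read})\,\frac{\tau}{\max(w_{v,B},\tau)}.$$
This is a weight, because the transcript contains $x_B$ whenever $\varphi_{v,B}>0$. For bounded $B'\supseteq B\cup e$, split $\psi_e$ according to $X=H\cap B'$, which must contain $B$. Then
$$\mathbb E[\psi_e\mathbf 1(H\cap B'=X)\mid x_X]\prec\delta\tau.$$
If $X\ne B$, this follows from (8). If $X=B$, the pair $e$ must have been queried as an atom, and it follows from (1). Lemma 13(b) extends the bound to conditioning on $x_{B'}$. Theorem 8 then gives $\mathbb E[\psi_e\mid x]\prec\delta\tau$.

Take a union bound over $e$. Except on a set of $x_B$ of negligible probability, whenever $w_{v,B}\ge\tau$, Lemma 17 applies conditionally on $x_B$ with $\zeta=\delta^{1/2}$. It gives an error of $o(w_{v,B})$, uniformly. When $w_{v,B}<\tau$, the conditional error is at most $2\tau$. There are $O(K^M)$ indices, and $\sum\mathbb Ew_{v,B}\le1$. This proves (10).

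*The panel rule.* Among the indices with $B\subseteq R$, select $(v,B)$ with probability proportional to $r^{-|B|}w_{v,B}$, and output $v$. If all these numbers vanish, output any arm. This rule uses only $(R,x_R)$.

For arbitrary functions $f_{v,B}(x)\in[0,1]$, put
$$W_f=\sum_{v,\ B\subseteq R}r^{-|B|}w_{v,B}f_{v,B},$$
and define $G_f$ in the same way with $g$ in place of $w$. By (10), $\mathbb E|W_f-G_f|=o(1)$. Also, $\mathbb E[G_f\mid x]=\sum g_{v,B}f_{v,B}$. Disjoint sets enter $R$ independently, and $\sum_{v',\,B'\supseteq A}g_{v',B'}\le\Pr[A\subseteq H\mid x]$. Lemma 15 therefore gives
$$\operatorname{Var}(G_f\mid x)\le\sum_{v,B}g_{v,B}\sum_{\emptyset\ne A\subseteq B}r^{-|A|}\Pr[A\subseteq H\mid x]\prec\frac\rho r\le K^{-\varepsilon/2}.$$
Hence $W_f-\sum g_{v,B}f_{v,B}\to0$ in probability, uniformly in $f$. In particular, $W_1\to1$ by (7). Setting $0/0=0$, we have $0\le W_f/W_1\le1$, and so
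$$\mathbb E[W_f/W_1]=\sum_{v,B}\mathbb E[g_{v,B}f_{v,B}]+o(1).\tag{11}$$

If $f_{v,B}(x)=f(x,v)$, then (7) and (11) give $\mathbb Ef(x,v')=\mathbb Ef(x,\hat v)+o(1)$, uniformly in $f$. This is Theorem 4.

For Theorem 6, take $f_{v,B}=\Pr[v\in S(x)\mid x_B]$. Since $w_{v,B}$ depends only on $x_B$, equations (7), (10) and (11) give
$$\Pr[\hat v\in S(x)]=\sum_{v,B}\mathbb E[w_{v,B}f_{v,B}]+o(1)=\mathbb E[W_f/W_1]+o(1).$$
The ratio is at most the maximum of $f_{v,B}$ over indices with $B\subseteq R$. □

## C Proof of Theorem 7

PROOF. Call a set $J$ of $j$ arms *aligned* if
$$\sum_{w\notin J}\prod_{u\in J}x_{uw}\ge t.$$
The summands are independent uniform signs. Let $p$ be the probability of alignment, and choose the least integer $t$ with $p\binom{K-1}{j-1}\le\frac12$. Then $t=\Theta(\sqrt{K\ln K})$. In this range, changing the threshold or the number of summands by $O(1)$ changes a binomial tail by a factor $1+o(1)$. In particular, $p\binom{K-1}{j-1}=\frac12-o(1)$.

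For $J\ne J'$, the two sums restricted to $w\notin J\cup J'$ are independent. Both sets are therefore aligned with probability at most $(1+o(1))p^2$. This has two consequences:

- By Bonferroni's inequality, a given arm lies in an aligned set with probability at least $\frac38-o(1)$.
- By Chebyshev's inequality, any fixed set of $\omega(K^{1-1/j})$ arms contains an aligned set with probability $1-o(1)$.

Let $S_j$ select the Condorcet winner if there is one. Otherwise, let it select the union of the aligned sets, or all arms if that union is empty. Both exceptional cases have probability $o(1)$, so we may work with the union of the aligned sets.

If $\gamma>2-1/j$, take $\varepsilon$ small. With probability $1-o(1)$, a panel of rate $K^{-\varepsilon}T/K^2$ contains an aligned set, which its rows reveal. Theorem 5 gives regret $o(T)$.

If $\gamma<2-1/j$, take $\varepsilon<2-1/j-\gamma$ and $Q=T$. The panel of Theorem 6 contains an aligned set with probability at most $p(rK)^j=o(1)$. Fix a bounded set $B$ and a set $J\not\subseteq B$ of size $j$. Given $x_B$, the summands indexed by $w\notin B\cup J$ remain independent and uniform, so $J$ is aligned with conditional probability at most $(1+o(1))p$.

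Thus, unless $B$ contains an aligned set, each arm lies in an aligned set with conditional probability at most $\frac12+o(1)$. Apply Theorem 6 to a uniformly chosen played arm, as in the proof of Theorem 5. The regret is at least $(\frac12-o(1))T$. □
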